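\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cL}{\mathcal L}

\title{Copying, Averaging and Compression:\\
The Exact Optimal Student of an Orthonormal ReLU Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student network with $n$ neurons cannot reproduce a teacher with $k>n$ orthonormal neurons. \c{S}im\c{s}ek, Bendjeddou, Gerstner and Brea asked whether its neurons should copy teacher neurons or average them. They solved the case $n=1$, and their experiments suggested a structure common to erf and ReLU networks, in which a strongly compressed student copies $n-1$ neurons and averages the rest. We determine the global optimum for ReLU and leaky ReLU networks under Gaussian inputs, for every $n\ge100$ and every $k>n$. It is unique up to relabeling and rescaling, and it contains no averaging neuron at any compression ratio. The student neurons are slightly tilted copies of $n$ distinct teacher neurons, with a common outgoing weight close to $k/n$. The proof writes the risk of an arbitrary student as the optimal risk plus a remainder whose sign can be checked one neuron at a time. We obtain an expansion of the optimal risk that is uniform in $k$, two-sided bounds at every width, and a closed-form optimum at every width when the student has a linear skip connection. Some lower limit on $n$ is necessary: at $n=20$ and large $k$, a student with an averaging neuron improves on the best symmetric copy.
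\end{abstract}

\section{Introduction}\label{sec:intro}
Distillation fits a small network, the student, to the outputs of a larger one, the teacher \cite{hinton}. When the student is too narrow to reproduce the teacher, its error has a floor that neither more data nor a better optimizer can lower. The standard model in which to study this floor has one hidden layer, Gaussian inputs and a teacher with orthonormal incoming vectors and unit outgoing weights \cite{saad,safran}. The risk is then an explicit function of the student's weights, but it is not convex.

\c{S}im\c{s}ek, Bendjeddou, Gerstner and Brea \cite{simsek} posed the problem of minimizing this risk for a student with $n$ neurons and a teacher with $k>n$. They solved it for $n=1$. For the erf activation they proved that students whose neurons copy single teacher neurons or average disjoint groups are critical points, and that the best of these has $n-1$ copies and one average. In their erf simulations gradient flow reaches this point when $n/k$ is below about $0.46$, and it reaches a perturbed copy of $n$ teacher neurons when $n/k$ is above about $0.6$. For ReLU they report points close to the copy-average configuration, for instance at $(n,k)=(4,8)$. They suggest that the structure of the optimum is universal, and they recommend a copy-average initialization at high compression.

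Other work on the ReLU model is mainly concerned with critical points and local minima of students that are wide enough to have zero risk \cite{tian,safran,arjevani,huang}, including students with a linear skip connection \cite{zimmermann}. In that setting the global minimum is known in advance. We know of no earlier determination of the global minimum for a ReLU student with $1<n<k$.

We determine it for all $k>n\ge100$. The optimal student is always a perturbed copy of $n$ teacher neurons, so at these widths ReLU networks have no averaging regime. With $h=\pi/2-1$ and $m=k-n$, its mean squared error is
\[
\frac1{2\pi}\left[\frac{hm(k+h)}{n+h}+\left(\frac{m^2}{2n^2}+\frac{hm}{n}\right)\{1+O(n^{-1/2})\}\right],
\]
uniformly in $k$. The argument uses three established devices. The expansion of the risk into tensor approximation problems is that of Ge, Lee and Ma \cite{ge}, and we bound its terms by a comparison of trace and rank, as in the Welch bound \cite{welch}. Candidate solutions with permutation symmetry appear in \cite{saad,arjevani}. Replacing a pair interaction by a tangent line is the simplest case of the linear programming bound for energy on a sphere \cite{yudin,cohn}. Here the points on the sphere also carry free weights of either sign and are attracted by the teacher, and the work consists in finding a bound that remains exact in the presence of both.

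Section~\ref{sec:model} states the model. Section~\ref{sec:bounds} bounds the optimal risk at every width, solves the problem with a skip connection and rules out nonpositive outgoing weights. Section~\ref{sec:opt} constructs the optimal student, proves that it is the unique global minimizer (Theorem~\ref{th:main}) and computes its risk (Corollary~\ref{cor:risk}). Section~\ref{sec:avg} gives the cost of an averaging neuron and shows that the conclusion of the theorem fails at $n=20$.

\section{Model and risk}\label{sec:model}
Let $X\sim N_d(0,I)$ with $d\ge k>n$, and let $\sigma(z)=(|z|+\zeta z)/2$ with $\zeta\ge1$. The value $\zeta=1$ gives ReLU, and every leaky ReLU with slope in $(0,1)$ is a positive multiple of such a $\sigma$. After a rotation the teacher and the student are
\[
f(X)=\sum_{l=1}^k\sigma(X_l),\qquad F(X)=\sum_{i=1}^na_i\,\sigma(u_i^\top X),\qquad a_i\in\R,\quad\|u_i\|=1 .
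\]
Since $\sigma$ is positively homogeneous, the normalization of $u_i$ is no restriction. We call $\cL=2\pi\,\E[\{F(X)-f(X)\}^2]$ the risk and write $\cL^*$ for its infimum over students.

Put $m=k-n$, $S=\{1,\ldots,n\}$ and $T=\{n+1,\ldots,k\}$. The vectors $\1_S,\1_T\in\R^d$ are the indicators of these sets, $\1=\1_S+\1_T$, and $e_l$ is the $l$th coordinate vector. For $|t|\le1$ and $0\le z\le1$ define
\[
H(t)=\sqrt{1-t^2}+t\arcsin t-1,\qquad G(t)=H(t)-\frac{t^2}2,\qquad\varphi(z)=G(\sqrt z),
\]
together with the constants
\[
h=H(1)=G'(1)=\frac\pi2-1=0.57079\ldots,\qquad g=G(1)=h-\frac12,\qquad\Lambda=\frac{\pi\zeta^2}2\ge\frac\pi2 .
\]
Because $H'=\arcsin$, we have $H(t)=\sum_{j\ge1}h_jt^{2j}$ with $h_j>0$, $h_1=\frac12$ and $\sum_jh_j=h$. Consequently $\varphi(z)$ and $\varphi(z)/z$ are increasing and convex, and $\varphi$ is superadditive. On $[0,1]$ the ratio $G'(t)/t$ is increasing, $0\le G(t)\le gt^4$ and $0\le G'(t)\le ht^3$.

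For unit vectors $u,v$ the arc-cosine formula \cite{cho} reads $\E[|u^\top X||v^\top X|]=(2/\pi)\{1+H(u^\top v)\}$. The even and odd parts of $\sigma$ are orthogonal, so
\begin{equation}\label{eq:kernel}
2\pi\,\E[\sigma(u^\top X)\sigma(v^\top X)]=1+\Lambda\,u^\top v+H(u^\top v).
\end{equation}
With $A=\sum_ia_i$ and $y=\sum_ia_iu_i$, expanding the square gives
\begin{equation}\label{eq:risk}
\cL=(A-k)^2+\Lambda\|y-\1\|^2+\sum_{i,j}a_ia_jH(u_i^\top u_j)-A-2\sum_ia_i\Phi(u_i)+kh,
\end{equation}
where
\[
\Phi(u)=\sum_{l\le k}H(e_l^\top u)-\frac12=\sum_{l\le k}G(e_l^\top u)-\frac12\sum_{l>k}(e_l^\top u)^2 .
\]
The function $\Phi$ equals $g$ at a teacher direction and is close to zero at an average of many teacher directions.

We call a student \emph{symmetric} if its outgoing weights have a common value $a$ and
\begin{equation}\label{eq:sym}
u_i=xe_i-\beta(\1_S-e_i)+\eta\1_T,\qquad x^2+(n-1)\beta^2+m\eta^2=1 .
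\end{equation}
Its distinct neurons have a common inner product $\rho$, and \eqref{eq:risk} becomes
\begin{equation}\label{eq:symrisk}
\begin{aligned}
\cL={}&\big\{(na-k)^2+hn(a-1)^2+hm\big\}+\Lambda\|y-\1\|^2\\
&+a^2n(n-1)H(\rho)+2na\{g-\Phi(u_1)\}.
\end{aligned}
\end{equation}

\section{Bounds at every width}\label{sec:bounds}
\subsection{Students with a skip connection}
The first bound ignores the odd part of the activation. It holds for teachers with unequal weights.

\begin{proposition}[Exact risk with a skip connection]\label{prop:skip}
Let the teacher be $\sum_{l\le k}c_l\sigma(X_l)$ with $c_1\ge\dots\ge c_k>0$, let $1\le N<k$ and put $\tau=\sum_{l>N}c_l$. Every student with at most $N$ positive outgoing weights, with or without an added linear function of $X$, satisfies
\begin{equation}\label{eq:skip}
\cL\ge h\sum_{l>N}c_l^2+\frac{h\tau^2}{N+h}.
\end{equation}
Equality holds for the $N$ neurons $u_i=e_i$, $a_i=c_i+\tau/(N+h)$ and a suitable linear function.
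\end{proposition}
\begin{proof}
Let $U_j=\sum_ia_iu_i^{\otimes j}(u_i^{\otimes j})^\top$ and $V_j=\sum_lc_le_l^{\otimes j}(e_l^{\otimes j})^\top$. By \eqref{eq:kernel} the even part of the error contributes
\[
\Big(A-\sum_lc_l\Big)^2+\sum_{j\ge1}h_j\|U_j-V_j\|_F^2
\]
to the risk. The matrix $U_j$ has trace $A$ and at most $N$ positive eigenvalues. List these as $\xi_1\ge\dots\ge\xi_N\ge0$, padding with zeros, so that $\sum_i\xi_i\ge A$. The matrix $V_j$ is positive semidefinite with nonzero eigenvalues $c_l$. Von Neumann's trace inequality, applied to the positive part of $U_j$, gives $\operatorname{tr}(U_jV_j)\le\sum_i\xi_ic_i$. With $D=A-\sum_{l\le N}c_l$ it follows that
\[
\|U_j-V_j\|_F^2\ge\sum_{i\le N}(\xi_i-c_i)^2+\sum_{l>N}c_l^2\ge\frac{\max(D,0)^2}{N}+\sum_{l>N}c_l^2 .
\]
The minimum of $(D-\tau)^2+h\max(D,0)^2/N$ is $h\tau^2/(N+h)$, attained at $D=N\tau/(N+h)$. This proves \eqref{eq:skip}. The stated student gives equality in each step, and the odd part of its error is linear and can be cancelled.
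\end{proof}

From now on $c_l=1$. The right side of \eqref{eq:skip} is then
\begin{equation}\label{eq:EN}
E_N=\frac{h(k-N)(k+h)}{N+h}.
\end{equation}

\subsection{Students without a skip connection}
A student can produce the linear part of the teacher by tilting all of its neurons. Put $\mu=m/(n+h)$ and $\bar a=1+\mu=(k+h)/(n+h)$. The expression in the first braces of \eqref{eq:symrisk} has minimum $E_n$, attained at $a=\bar a$.

\begin{proposition}[Two-sided bound]\label{prop:upper}
For $2\le n<k$ we have $\cL^*\ge E_n$, and a symmetric student with weight $\bar a$ satisfies
\begin{equation}\label{eq:upper}
\cL\le E_n+\frac n{n-1}\left[\Big(\frac12+\frac g{(n-1)^2}\Big)\mu^2+h\mu\right].
\end{equation}
\end{proposition}
\begin{proof}
The lower bound is Proposition~\ref{prop:skip}. Put $c=1/\bar a$, $p=1-c=m/(k+h)$ and $\theta=1-c^2k/n$. Since $ck/n=1+hp/n$, we have $\theta=p(1-ch/n)\in(0,p)$. Take
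\[
u_i=\Big(1+\frac\theta{n-1}\Big)^{1/2}\Big(e_i-\frac{\1_S}n\Big)+\frac cn\1 .
\]
The two summands are orthogonal, and direct calculation gives $\|u_i\|=1$, $\rho=-\theta/(n-1)$ and $y=\1$. Hence
\[
n(n-1)H(\rho)\le\frac n{n-1}\Big(\frac12+\frac g{(n-1)^2}\Big)p^2 .
\]
By $\sqrt{1+t}\ge1+t/2-t^2/8$, the coordinate $x=e_i^\top u_i>0$ satisfies
\[
2n(1-x)\le2p-\theta+\frac{\theta^2}{4(n-1)}\le p\Big(1+\frac{ch}n+\frac p{4(n-1)}\Big)\le\frac{np}{n-1}.
\]
Finally $g-\Phi(u_1)\le g-G(x)\le h(1-x)$. Substituting in \eqref{eq:symrisk} and using $\bar ap=\mu$ gives \eqref{eq:upper}.
\end{proof}

\begin{corollary}[Signs of the outgoing weights]\label{cor:sign}
Let $n\ge100$. The risk of a student with some $a_i\le0$ exceeds that of the student in Proposition~\ref{prop:upper} by at least $0.06\,\bar a^2$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:skip} the first risk is at least
\[
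E_{n-1}=E_n+\frac{h(k+h)^2}{(n+h)(n+h-1)}>E_n+h\bar a^2 .
\]
The second is at most $E_n+0.506\mu^2+0.577\mu\le E_n+0.506\,\bar a^2$.
\end{proof}

Tilting all $n$ neurons therefore costs less than giving up one of them, and the search can be restricted to positive weights.

\section{The optimal student}\label{sec:opt}
Throughout this section $k>n\ge100$. We write
\[
q=\frac mk,\qquad\kappa=\frac q{n-1},\qquad\text{so that}\qquad\kappa\le\frac q{99}<\frac1{99}\quad\text{and}\quad\kappa\le\frac m{9999}.
\]

\subsection{A symmetric candidate}
Let $(\beta,\eta)$ lie in the rectangle $\mathcal R=[0,1.03\kappa]\times[0,1.03/k]$. Put $r^2=(n-1)\beta^2+m\eta^2$ and $x=\sqrt{1-r^2}$, and let $u_1^*,\ldots,u_n^*$ be the vectors \eqref{eq:sym}. Their common inner product is $-\varepsilon$, where $\varepsilon=2x\beta+\beta^2-r^2$. The tangent line to $H$ at $-\varepsilon$ is $-b_0-b_1t$, with
\[
b_0=1-\sqrt{1-\varepsilon^2},\qquad b_1=\arcsin\varepsilon .
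\]
Define
\begin{equation}\label{eq:lambda}
\nu=\frac{G'(x)+G'(\beta)}{x+\beta},\qquad\lambda_S=\nu\beta-G'(\beta),\qquad\lambda_T=G'(\eta)-\nu\eta,
\end{equation}
and let $\lambda=\lambda_S\1_S+\lambda_T\1_T$ and $\Psi(u)=\Phi(u)-\lambda^\top u$. With the second expression for $\Phi$, these choices give $\nabla\Psi(u_i^*)=\nu u_i^*$. Thus every $u_i^*$ is a critical point of the same function $\Psi$ on the unit sphere. Denote their common value by $\Gamma=\Psi(u_i^*)$ and set
\begin{equation}\label{eq:a}
a=\frac{k+\frac12+\Gamma}{n+h+b_1-(n-1)b_0},\qquad y_S=\frac{\Lambda+\lambda_S}{\Lambda-b_1},\qquad y_T=\frac{\Lambda+\lambda_T}{\Lambda-b_1}.
\end{equation}
All of these quantities are elementary functions of $(\beta,\eta)$. The candidate is determined by the two equations
\begin{equation}\label{eq:fixed}
\beta=\frac{x-y_S/a}{n-1},\qquad\eta=\frac{y_T}{na},
\end{equation}
which say that $a\sum_iu_i^*=(\Lambda\1+\lambda)/(\Lambda-b_1)$.

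\begin{lemma}[Existence of the candidate]\label{lem:exist}
The equations \eqref{eq:fixed} have a solution in $\mathcal R$. Every solution in $\mathcal R$ satisfies
\begin{equation}\label{eq:est}
r\le0.1036,\quad|\varepsilon|\le|b_1|\le0.021,\quad0<\lambda_S\le0.006,\quad|\lambda_T|\le0.006,\quad a>\max\{1,0.99k/n\}.
\end{equation}
Moreover, with absolute implied constants,
\begin{equation}\label{eq:asym}
\beta=\frac qn\{1+O(n^{-1})\},\qquad\eta=\frac1k\{1+O(n^{-1})\},\qquad a=\frac kn\{1+O(n^{-1})\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $(\beta,\eta)\in\mathcal R$ be arbitrary, and denote the right sides of \eqref{eq:fixed} by $(\beta',\eta')$. Since $m/k^2=q(1-q)/n$,
\[
r^2\le1.03^2\Big(\frac{q^2}{n-1}+\frac{q(1-q)}n\Big)\le1.061\kappa<0.1036^2 .
\]
From $-r^2\le\varepsilon\le2\beta$ we obtain $|\varepsilon|\le2.06\kappa$, $|b_1|\le2.07\kappa$ and $0\le(n-1)b_0\le0.51(n-1)\varepsilon^2\le2.2\kappa$. Hence $\delta_1=b_1-(n-1)b_0$ satisfies $|\delta_1|\le5\kappa$.

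We have $G'(x)\ge h-\arcsin r>0.466$ and $x+\beta\le1.011$, and $G'(t)/t$ is increasing. Therefore $0.46\le\nu\le G'(x)/x\le h$. Since $G'(t)\le10^{-4}t$ for $t\in\{\beta,\eta\}$,
\begin{equation}\label{eq:lambdabounds}
0.45\beta\le\lambda_S\le\nu\beta\le0.59\kappa,\qquad0\le-\lambda_T\le\nu\eta\le0.59/k .
\end{equation}
In the expression
\[
\Gamma=G(x)+(n-1)G(\beta)+mG(\eta)-\lambda_Sx+(n-1)\lambda_S\beta-m\lambda_T\eta
\]
these bounds give $-hr^2-h\beta\le\Gamma-g\le(g+h)r^2$. Thus $\delta_2=g-\Gamma$ satisfies $|\delta_2|\le2\kappa$. Now
\begin{equation}\label{eq:aest}
a=\frac{k+h-\delta_2}{n+h+\delta_1}\ge\frac k{1.007\,n},\qquad1-\frac1a=\frac{m-\delta_1-\delta_2}{k+h-\delta_2}\in[0.993q,\,1.001q],
\end{equation}
because $|\delta_1+\delta_2|\le0.001m$ and $k\le k+h-\delta_2\le1.006k$. Since $\Lambda-b_1\ge1.549$, we also have $|y_S-1|\le1.72\kappa$ and $|y_T-1|\le1.72/(n-1)$. It follows that
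\begin{equation}\label{eq:map}
(n-1)\beta'=\Big(1-\frac1a\Big)-(1-x)-\frac{y_S-1}a\in[0.96q,\,1.02q],\qquad k\eta'=\frac{ky_T}{na}\in(0,1.03].
\end{equation}
The continuous map $(\beta,\eta)\mapsto(\beta',\eta')$ therefore sends $\mathcal R$ into itself, and Brouwer's theorem provides a fixed point. Any fixed point has $\beta>0$ by \eqref{eq:map}, so $\lambda_S>0$ by \eqref{eq:lambdabounds}. The other inequalities in \eqref{eq:est} were obtained above. Finally, the identities in \eqref{eq:aest} give $a=(k/n)\{1+O(n^{-1})\}$ and $1-1/a=q\{1+O(n^{-1})\}$, and the identities in \eqref{eq:map} then give \eqref{eq:asym}.
\end{proof}

Fix one such solution for the rest of the section.

\subsection{An inequality for one neuron}
The vectors $u_l^*$ do not maximize $\Psi$ on the whole sphere, since reversing the sign of the large coordinate increases $\Psi$. The next lemma shows that they do maximize it over the directions that will matter, and it bounds the gain from a reversal. Table~\ref{tab:phi} lists the values of $\varphi$ used in the proof.

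\begin{table}[ht]
\centering\small
\caption{Upper bounds for $\varphi(z)=\sqrt{1-z}+\sqrt z\arcsin\sqrt z-1-z/2$.}\label{tab:phi}\vspace{6pt}
\begin{tabular}{lcccccc}
\toprule
$z$ & $1/9$ & $1/4$ & $1/3$ & $1/2$ & $2/3$ & $8/9$\\
\midrule
Bound & $0.00054$ & $0.00283$ & $0.00519$ & $0.01247$ & $0.02404$ & $0.04946$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[One-neuron inequality]\label{lem:one}
Let $v=(v_1,\ldots,v_d)$ be a unit vector.
\begin{enumerate}
\item[(a)] If $v_l>\sqrt{2/3}$ for some $l\in S$, then $\Psi(v)\le\Gamma$, with equality only for $v=u_l^*$.
\item[(b)] If $v_l<-\sqrt{2/3}$ for some $l\in S$, then $\Psi(v)\le\Gamma+0.012$.
\item[(c)] If $\max_{l\le k}v_l^2\le2/3$, then $\Psi(v)<\Gamma$. If $\max_{l\le k}v_l^2\le1/4$, then $\Psi(v)\le\Gamma-0.006$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(t)=G(\sqrt{1-t^2})$. Differentiation gives
\begin{equation}\label{eq:psi}
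\psi'(t)=t-\frac{t\arccos t}{\sqrt{1-t^2}},\qquad(1-t^2)^{3/2}\psi''(t)=(1-t^2)^{3/2}+t\sqrt{1-t^2}-\arccos t .
\end{equation}
The last expression has derivative $(2-3t)\sqrt{1-t^2}$ and equals $-0.0786\ldots$ at $t=1/3$. Hence $\psi''\le-0.078$ on $[0,1/3]$. In particular
\[
\nu r\le\frac{rG'(x)}x=-\psi'(r)\le-\psi'(0.1036)<0.0493 .
\]
By \eqref{eq:lambdabounds}, $\|\lambda\|^2\le\nu^2r^2+\lambda_S^2$, and so $\|\lambda\|\le0.05$.

For (a), let $w$ be $v$ with its $l$th coordinate replaced by zero. Then
\[
\Psi(v)=\psi(\|w\|)+\Big[\sum_{j\le k}G(w_j)-\frac12\sum_{j>k}w_j^2-\lambda_S\sqrt{1-\|w\|^2}-\lambda^\top w\Big].
\]
Consider first the ball $\|w\|\le1/3$. The function $\psi(t)+0.039t^2$ is concave and nonincreasing on $[0,1/3]$, so $\psi(\|w\|)+0.039\|w\|^2$ is concave on the ball. The Hessian of the bracket is at most
\[
\big\{G''(1/3)+\lambda_S(9/8)^{3/2}\big\}I\preceq(0.061+0.008)I\prec0.078\,I .
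\]
Thus $\Psi$ is a strictly concave function of $w$ on the ball. The critical point $u_l^*$ lies in its interior and is therefore the unique maximizer there. Taking $w=0$ shows that
\begin{equation}\label{eq:gamma}
\Gamma\ge g-\lambda_S>0.06479 .
\end{equation}
It remains to treat $z=v_l^2\in[2/3,8/9]$. We use the superadditivity of $\varphi$, the bound $\lambda_S(1-v_l)\le0.0012$ and the inequality $\sqrt{1-z}\le\frac16+\frac32(1-z)$ to obtain
\[
\Psi(v)+\lambda_S\le\varphi(z)+\varphi(1-z)+0.05\Big\{\frac16+\frac32(1-z)\Big\}+0.0012 .
\]
The right side is convex in $z$ and is less than $0.068<g$ at both endpoints. By \eqref{eq:gamma}, $\Psi(v)<\Gamma$.

For (b), reversing the sign of $v_l$ leaves $\Phi$ unchanged and changes $\lambda^\top v$ by at most $2\lambda_S\le0.012$, so the claim follows from (a).

For (c), put $z=\max_{l\le k}v_l^2$. Separating a largest coordinate and using $\sqrt t\le(t+\frac12)/\sqrt2$ gives
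\[
-\lambda^\top v\le0.006\sqrt z+0.05\sqrt{1-z}\le(0.078-0.044z)/\sqrt2 .
\]
We bound $\Phi(v)$ by $\varphi(z)/z$ for $z\le1/2$, with value zero at $z=0$, and by $\varphi(z)+\varphi(1-z)$ for $z\ge1/2$. The resulting bound for $\Psi(v)$ is convex on each of the two intervals. At $z=0,\frac14,\frac12,\frac23$ it is at most $0.0552$, $0.0587$, $0.0646$ and $0.0637$, respectively. Both claims follow from \eqref{eq:gamma}.
\end{proof}

\subsection{Global optimality}
\begin{theorem}[Exact optimal student]\label{th:main}
Let $d\ge k>n\ge100$ and $\zeta\ge1$. The equations \eqref{eq:fixed} have exactly one solution in $\mathcal R$, and the student
\[
F^*(X)=a\sum_{i=1}^n\sigma(u_i^{*\top}X),\qquad u_i^*=xe_i-\beta(\1_S-e_i)+\eta\1_T,
\]
minimizes the risk over all students with $n$ neurons. Every minimizer is obtained from it by permuting the student neurons and the $k$ teacher coordinates. In particular, the neurons of every minimizer have inner product $x>0.99$ with $n$ distinct teacher neurons.
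\end{theorem}
\begin{proof}
Let $\cL_0$ be the risk of $F^*$. By Corollary~\ref{cor:sign} it suffices to compare $F^*$ with students whose weights $a_i$ are all positive. Fix such a student.

\emph{Choice of coordinates.} Say that neuron $i$ is attached to $l\le k$ if $(e_l^\top u_i)^2>2/3$. A neuron is attached to at most one coordinate, so after a permutation all coordinates with attached neurons lie in $S$. For each such $l$, choose an attached neuron of largest weight, call it the leader of $l$, and let $s_l$ be the sign of its $l$th coordinate. Put $s_l=1$ for the other $l\le k$ and $s_l=0$ for $l>k$, and let $J$ be the number of negative entries of $s$.

Reverse, in every $u_i$, the coordinates with $s_l=-1$, and keep the notation $u_i$ and $y$ for the reflected vectors. Inner products and the values of $\Phi$ are unchanged. The risk of the original student is therefore \eqref{eq:risk} with $\1$ replaced by $s$. Every leader now falls under Lemma~\ref{lem:one}(a), and every other neuron falls under (a), (b) or (c).

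\emph{Decomposition of the risk.} Let $B(t)=H(t)+b_0+b_1t$. Since $H''\ge1$,
\begin{equation}\label{eq:B}
B(t)\ge\tfrac12(t+\varepsilon)^2,\qquad B(-\varepsilon)=0,\qquad B(1)=h+b_0+b_1>\tfrac12 .
\end{equation}
We substitute the identities
\begin{align*}
\sum_{i,j}a_ia_jH(u_i^\top u_j)&=B(1)\sum_ia_i^2+\sum_{i\ne j}a_ia_jB(u_i^\top u_j)-b_0A^2-b_1\|y\|^2,\\
\sum_ia_i\Phi(u_i)&=\Gamma A+\lambda^\top y-\sum_ia_i\{\Gamma-\Psi(u_i)\}
\end{align*}
in the risk. Apart from the constant $(\Lambda+h)k$ and the sums involving $B(u_i^\top u_j)$ and $\Gamma-\Psi(u_i)$, there remain the two quadratics
\[
(A-k)^2-b_0A^2+B(1)\sum_ia_i^2-(1+2\Gamma)A\qquad\text{and}\qquad(\Lambda-b_1)\|y\|^2-2y^\top(\Lambda s+\lambda).
\]
By \eqref{eq:a} the first is stationary at $a_1=\dots=a_n=a$. The second has minimum $-\|\Lambda s+\lambda\|^2/(\Lambda-b_1)$, and $\|\Lambda s+\lambda\|^2=\|\Lambda\1+\lambda\|^2-4\Lambda\lambda_SJ$. Completing both squares gives
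\begin{equation}\label{eq:identity}
\begin{aligned}
\cL={}&C+(1-b_0)(A-na)^2+(\Lambda-b_1)\Big\|y-\frac{\Lambda s+\lambda}{\Lambda-b_1}\Big\|^2+\frac{4\Lambda\lambda_S}{\Lambda-b_1}\,J\\
&+\sum_{i\ne j}a_ia_jB(u_i^\top u_j)+\sum_iR_i,
\end{aligned}
\end{equation}
where $C$ does not depend on the student and
\[
R_i=B(1)(a_i-a)^2+2a_i\{\Gamma-\Psi(u_i)\}.
\]
For $F^*$ we have $s=\1$, and every term after $C$ vanishes by \eqref{eq:fixed} and \eqref{eq:B}. Hence $C=\cL_0$.

\emph{Sign of the remainder.} Every term after $C$ in \eqref{eq:identity} is nonnegative, except possibly $R_i$ for a neuron in case (b). Let $i$ be such a neuron and $j$ the leader of its coordinate. Then $a_j\ge a_i$ and $u_i^\top u_j\le-\frac23+\frac13$, so $B(u_i^\top u_j)\ge\frac12(\frac13-0.021)^2>0.048$. Therefore
\[
R_i+2a_ia_jB(u_i^\top u_j)\ge\tfrac12(a_i-a)^2+0.096a_i^2-0.024a_i .
\]
The right side is positive. For $a_i>1/4$ the last two terms have a positive sum, and for $a_i\le1/4$ the first term exceeds $9/32$ because $a>1$. Leaders are never in case (b), so different neurons $i$ use different pairs $\{i,j\}$. It follows that $\cL\ge\cL_0$.

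\emph{Equality.} Suppose $\cL=\cL_0$. Then no neuron is in case (b), $J=0$ because $\lambda_S>0$, and every $R_i$ vanishes. By Lemma~\ref{lem:one}, $a_i=a$ and $u_i=u_{l(i)}^*$ for some $l(i)\in S$. The indices $l(i)$ are distinct because $B(1)>0$. Thus the student is $F^*$ up to the stated permutations. The argument applies to every solution of \eqref{eq:fixed} in $\mathcal R$, so two solutions give the same student up to permutations and must coincide.
\end{proof}

\subsection{Approximation error}
\begin{corollary}[Optimal risk]\label{cor:risk}
Uniformly in $d\ge k>n\ge100$ and $\zeta\ge1$,
\begin{equation}\label{eq:optrisk}
\cL^*=\frac{hm(k+h)}{n+h}+\left(\frac{m^2}{2n^2}+\frac{hm}n\right)\{1+O(n^{-1/2})\}.
\end{equation}
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:upper}. For the lower bound apply \eqref{eq:symrisk} to $F^*$. The first line of that formula is at least $E_n$. By \eqref{eq:asym}, both $r^2$ and $\varepsilon$ equal $(q/n)\{1+O(n^{-1})\}$, so
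\[
a^2n(n-1)H(-\varepsilon)=\frac{m^2}{2n^2}\{1+O(n^{-1})\}.
\]
By \eqref{eq:psi}, $g-\Phi(u_1^*)=\psi(0)-\psi(r)+O(r^4)=\frac12hr^2\{1+O(r)\}$. The last term of \eqref{eq:symrisk} is therefore $(hm/n)\{1+O(n^{-1/2})\}$.
\end{proof}

The first term of \eqref{eq:optrisk} is the optimal risk with a skip connection. The second is the price of producing the linear part of the teacher by tilting. Of this price, $m^2/(2n^2)$ arises because the student neurons are no longer orthogonal to each other, and $hm/n$ because they are no longer aligned with the teacher.

\section{Averaging neurons}\label{sec:avg}
\subsection{Widths of at least one hundred}
Call a neuron \emph{diffuse} if $|e_l^\top u_i|\le1/2$ for all $l\le k$. The normalized average of four or more teacher directions is diffuse.

\begin{corollary}[Cost of an averaging neuron]\label{cor:gap}
For $k>n\ge100$, every student with a diffuse neuron has $\cL\ge\cL^*+k/(100n)$.
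\end{corollary}
\begin{proof}
If some weight is nonpositive, the claim follows from Corollary~\ref{cor:sign}, since $\bar a^2\ge\bar a\ge0.99k/n$. Otherwise Lemma~\ref{lem:one}(c) and \eqref{eq:est} give, for a diffuse neuron $i$,
\[
R_i\ge\tfrac12(a_i-a)^2+0.012a_i\ge0.012a-0.0001\ge\frac k{100n}.
\]
The other terms after $C$ in \eqref{eq:identity} have a nonnegative sum, as in the proof of Theorem~\ref{th:main}.
\end{proof}

This bound allows all the other neurons to adapt to the diffuse one. The loss is much larger if they do not. Suppose $n-1$ neurons are exact copies with unit weights. The last neuron then faces a teacher of width $m+1$, and Proposition~\ref{prop:skip} with $N=1$ gives
\begin{equation}\label{eq:ca}
\cL\ge\frac{hm(m+1+h)}{1+h}.
\end{equation}
At $k=2n$ this is of order $n^2$, whereas $\cL^*$ is of order $n$.

\subsection{Small widths}
\begin{proposition}[Failure of symmetry at width twenty]\label{prop:small}
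Fix $\zeta\ge1$ and let $n=20$. For all sufficiently large $k$, the best symmetric student is improved by a student with a diffuse neuron.
\end{proposition}
\begin{proof}
Let $k\to\infty$, take a best symmetric student for each $k$ and write its weight as $a=tk$. Since $\Phi\le g$ is bounded, \eqref{eq:symrisk} shows that such a student exists and, by comparison with $a=0$, that $t$ is bounded. Uniformly over symmetric students with bounded $t$,
\[
\cL/k^2=(nt-1)^2+nt^2\big[\Lambda+h+(n-1)\{\Lambda\rho+H(\rho)\}\big]+o(1),\qquad-\frac1{n-1}\le\rho\le1 .
\]
The function $\Lambda\rho+H(\rho)$ is strictly increasing. The limit therefore has a unique minimizer, with $t>0$ and $\rho=-1/(n-1)$, and symmetric students realize these values. It follows that $a>0$ for large $k$ and that $\bar u=n^{-1}\sum_iu_i$ tends to zero in norm. Hence $m\eta^2\to0$, $x^2\to19/20$, $\beta^2\to1/380$ and
\[
\sum_i\Phi(u_i)\to20\,\varphi(19/20)+380\,\varphi(1/380)<1.197 .
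\]

Let $\omega=(e_1+\dots+e_{19})/\sqrt{19}$ and define
\[
v_i=\sqrt{\frac{20}{19}}\Big(e_i-\frac\omega{\sqrt{19}}\Big)+\frac\omega{19}\quad(i\le19),\qquad v_{20}=-\omega .
\]
These are unit vectors with sum zero and common inner product $-1/19$. For $i\le19$ we have $e_i^\top v_i=0.98405\ldots$, so $\sum_i\Phi(v_i)\ge19\,G(0.98405)>1.205$.

Let $O_k$ be the plane rotation taking $\1_T/\sqrt m$ to $\1/\sqrt k$. Then $\|O_k-I\|\to0$, and each $O_kv_i$ is orthogonal to $\1$. Keep the weight $a$ and replace $u_i$ by
\[
u_i'=\|\bar u\|\,\frac{\1}{\sqrt k}+\sqrt{1-\|\bar u\|^2}\;O_kv_i .
\]
The Gram matrix is unchanged. The vector $y$ keeps its norm and becomes a nonnegative multiple of $\1$, so $\|y-\1\|$ does not increase. The function $\Phi$ is Lipschitz on the sphere uniformly in $k$, and $\|u_i'-v_i\|\to0$. Thus $\sum_i\Phi(u_i')>\sum_i\Phi(u_i)$ for large $k$, and by \eqref{eq:risk} the new student has smaller risk. Its last neuron is diffuse for large $k$.
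\end{proof}

The smallest width from which the optimum is symmetric for every $k$ therefore lies between $21$ and $100$. The near copy-average points that \cite{simsek} report at small widths are compatible with Theorem~\ref{th:main}, but their structure does not persist as the student grows.

\section{Scope and limitations}\label{sec:limits}
For $2\le n<100$ we bound the optimal risk (Proposition~\ref{prop:upper}) but do not identify the minimizer, unless the student has a skip connection. The constant $100$ comes from the numerical estimates in Section~\ref{sec:opt}, and we do not claim that it is sharp. The optimal student is specified by the two scalar equations \eqref{eq:fixed}, for which we give an expansion but no closed-form solution.

As in \cite{simsek}, the networks have no biases and the inputs are standard Gaussian. The absence of biases matters. The student must reproduce the mean of the teacher with its own neurons, and this is what raises the outgoing weights to about $k/n$. The proof also uses positive homogeneity, so it says nothing about erf or tanh networks. Unequal teacher weights are covered only by Proposition~\ref{prop:skip}.

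The results concern global minima of the population risk. They do not imply that gradient flow from a random initialization reaches $F^*$, and they do not describe estimation from a finite sample.

\section{Conclusion}\label{sec:conclusion}
For an orthonormal ReLU or leaky ReLU teacher with unit outgoing weights and a student with at least one hundred neurons, the optimal student copies and does not average, whatever the width of the teacher. The teacher neurons that are left out are compensated jointly, through a common increase of the outgoing weights and a common tilt of the incoming vectors. Three consequences for distillation in this model follow.
\begin{enumerate}
\item \emph{Initialization.} The optimum is approximated by $n$ copies with outgoing weight $k/n$, each shifted by $\1/k-\1_S/n$ and normalized, as \eqref{eq:asym} shows. Exact copies with unit weights and one average can be worse by a factor of order $n$, by \eqref{eq:ca}.
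\item \emph{Skip connections.} A linear skip connection makes the tilt unnecessary. It lowers the optimal risk by the second term of \eqref{eq:optrisk}.
\item \emph{Small experiments.} The structure of the optimum can change with the width of the student (Proposition~\ref{prop:small}), so it should not be extrapolated from students with a few neurons.
\end{enumerate}

\end{document}
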